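# Detecting Separation in Mobile Networks of Any Size with One-Bit Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents in a mobile network that must decide whether they have been cut off from a base station. The averaging algorithm of Liao et al. needs no routing, but its signal decays exponentially with distance, so a fixed threshold fails in large networks. We give a randomized algorithm without this limit. Each node broadcasts one bit per round and keeps two counters whose range does not depend on the network size. It also has a fixed, geometrically distributed level, which sets the biases of two coins.

We assume that link weights are symmetric, that the motion is independent of the nodes' random choices, and that the network is connected on average, with known constants. From any initial counters, each of $n$ connected nodes has false alarm probability at most $\epsilon$ at every time after $\tilde O(n^3)$ rounds. A separated group almost surely reaches a permanent alarm, however it moves. If it has $m$ nodes and is itself connected on average, this takes $\tilde O(m^3)$ rounds with probability $1-\epsilon$, regardless of $n$. Within this family of update laws, the cubic time to recognize connection is optimal up to logarithms, and the levels cannot be dropped. They can be dropped when the network has isoperimetric dimension greater than two.

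**Keywords:** mobile network, sensor network, cut detection, self-stabilization, voter model

## 1. Introduction

Motion and failures can separate part of a robotic or sensor network from its base station. The affected nodes need to learn this, so that they can stop sending data or begin a repair. They cannot rely on routes, which may change at every step. They must also distinguish a lasting cut from ordinary interruptions, since a mobile network can carry information without being connected at any instant.

Liao et al. [1], extending Barooah [2], proposed the Distributed Source Separation Detection (DSSD) algorithm for this task. The base station, called the *source*, injects a current $s$ into a fictitious circuit in which every node is grounded through a resistor. A node raises an alarm when its potential falls below a threshold $\theta$.

The ground makes a separated group discharge quickly, but it also drains the signal. In a static graph of maximum degree $\Delta$, the potential at distance $r$ is at most $s(\Delta/(\Delta+1))^r$. Every node more than $(\Delta+1)\ln(s/\theta)$ hops away therefore raises a permanent false alarm. This leaves a basic question about scalability: can devices with fixed resources detect separation in mobile networks of every size?

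Later work gives partial answers. For adversarial dynamic networks, Parzych and Daymude [3] detect the presence of a signal deterministically with $O(\log n)$ bits per node. The universal self-stabilizing algorithms of Di Luna and Viglietta [4] also use memory that grows with $n$. When all pairs of agents meet uniformly at random, Alistarh et al. [5] detect a source with $O(\log n)$ states, and Dudek and Kosowski [6] do so with constantly many states and a small constant error. Oh, Randall and Richa [7] use constant memory when the motion preserves a local connectivity property and the loss of a signal is announced by the node that had sensed it. The constant-memory constructions of [8, 9] need a topology that eventually stops changing. We know of no earlier detector for general mobility that has polynomial delay and whose memory and message length are independent of $n$.

In this paper we give such a detector, for motion that is independent of the nodes' coins. Each node has bounded writable memory and a read-only parameter that takes $O(1)$ bits on average. We remove the ground, hold the source at potential $1/2$, and round all potentials at random. In a separated group, rounding noise eventually drives the potentials to $0$ or $1$. In a connected network, the same noise must be kept small at every distance from the source. We achieve this by giving each node a fictitious capacitor of random, heavy-tailed size. The detector is slower than those of [3, 6], and unlike [3] it makes no guarantee against motion that adapts to the node states.

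Several ingredients have earlier sources. The protocol of [6] also has a source that injects randomness, and it also freezes when the source is absent. Our update law is a variant of the voter model [10], and the capacitors correspond to seed-banks in population genetics. Greven, den Hollander and Oomen [11] showed, on Abelian groups and with infinitely many dormant layers per site, that heavy-tailed dormancy can prevent local consensus. Finite seed-banks of varying sizes on lattices are studied in [12, 13]. Our main technical contribution is a noise bound that holds uniformly over time-varying networks with no underlying geometry.

Section 2 defines the algorithm. Section 3 explains it, states the results and proves them. Section 4 concludes.

## 2. The Fluctuation-Based Separation Detection (FSD) Algorithm

Let $V$ be a set of $n$ nodes. Some of them are sources and the others are *ordinary*. In round $k=0,1,\dots$ they communicate over an undirected graph $\mathcal G(k)$. Its edges carry nonnegative weights $W(k)=[w_{uv}(k)]$ with
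$$w_{uv}(k)=w_{vu}(k),\qquad \sum_u w_{uv}(k)\le 1 .$$
Non-edges have weight zero. If the degrees are at most a known $\Delta\ge2$, every edge can be given weight $1/\Delta$.

Let $B\ge1$ be an integer and $0<\kappa\le1/2$. A set $U\subseteq V$ is **$(B,\kappa)$-connected** if, for every $k\ge B$ and every nonempty $A\subsetneq U$,
$$
\mathrm E\Big[\sum_{i=k-B}^{k-1}\ \sum_{u\in A,\ v\in U\setminus A}w_{uv}(i)\ \Big|\ W(k),W(k+1),\dots\Big]\ \ge\ \kappa\quad\text{a.s.}\tag{1}
$$
We condition on later rounds because a node's belief will be traced backward in time. With weights $1/\Delta$, the condition covers the following cases.

- Any deterministic sequence whose union over every $B$ consecutive rounds is connected. Here $\kappa=1/\Delta$.
- Any such sequence in which each link independently works with probability $p$ in each round. Here $\kappa=p/\Delta$.
- Any stationary irreducible Markov chain of graphs whose union graph is connected. Here $B$ and $\kappa$ depend on the chain, and (1) holds because the reversed chain is irreducible.

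A set $U$ is **separated** if it contains no source and has no edge to $V\setminus U$ in any round $k\ge0$.

At deployment, every ordinary node independently draws a *level* $\ell_v$, with $\Pr(\ell_v=j)=2^{-j}$ for $j\ge1$. The level never changes. Put
$$L_j=2^jj^5,\qquad t_j=j^5L_j^3=8^jj^{20}.$$
A node of level $j$ has the rates and the *capacitance*
$$
\alpha_v=\frac1{t_j},\qquad \beta_v=\frac1{j^5L_j},\qquad C_v:=\frac{\beta_v}{\alpha_v}=L_j^2 .\tag{2}
$$
Note that $\beta_vC_v=2^{\ell_v}$.

Fix an integer $K\ge2$. The state of an ordinary node is a pair of counters $X_v,Y_v\in\{0,\dots,K\}$. Write $x_v=X_v/K$ and $y_v=Y_v/K$. Each occurrence of $\mathrm{Ber}(p)$ below is a fresh bit with mean $p$, and all means use the states at the start of the round.

**FSD PHASE I (State update law).**

1. Each ordinary node broadcasts $\xi_v=\mathrm{Ber}(x_v)$. Each source broadcasts $\mathrm{Ber}(1/2)$.
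2. Each ordinary node chooses a bit $\zeta_v$. It takes $\xi_u$ with probability $w_{uv}(k)/2$, takes $\mathrm{Ber}(y_v)$ with probability $\beta_v/2$, and otherwise takes $\xi_v$. It sets $X_v\leftarrow X_v+\zeta_v-\mathrm{Ber}(x_v)$.
3. Independently, with probability $\alpha_v/2$, it sets $Y_v\leftarrow Y_v+\xi_v-\mathrm{Ber}(y_v)$.

**FSD PHASE II (Cut detection from state).**
$$
\mathrm{cut\_belief}_v(k)=\begin{cases}1,&X_v(k)\in\{0,K\},\\0,&\text{otherwise.}\end{cases}
$$

We assume throughout that the weight process, the levels and the coins are mutually independent. The counters at time $0$ are arbitrary, and may depend on everything except coins not yet tossed. Thus time $0$ can be the moment of a cut, a reconnection or a corruption of the counters.

A node has $(K+1)^2$ writable states. If its level is also counted as memory, this adds $O(1)$ bits in expectation, and with high probability $O(\log\log n)$ bits at the worst node.

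## 3. Algorithm Explanation and Theoretical Results

Let $h=1/(2K)$, and set $x_u=1/2$ at the sources. The expected changes in one round are
$$
h\Big(\sum_u w_{uv}(k)(x_u-x_v)+\beta_v(y_v-x_v)\Big)\ \text{ for }x_v,\qquad \frac{h\beta_v}{C_v}(x_v-y_v)\ \text{ for }y_v.\tag{3}
$$
These are the equations of a circuit. Node $v$ has unit capacitance and potential $x_v$. A conductance $\beta_v$ joins it to a capacitor of size $C_v$ and potential $y_v$. No charge leaks to ground, so the equilibrium potential is $1/2$ at every distance from the source.

The difficulty is that every node also produces noise. Roughly, on a path the nodes at distance about $L$ contribute variance $L^2/K$ divided by their total capacitance. With identical nodes, the sum over scales diverges. Under (2), $L$ nodes typically hold a capacitance slightly larger than $L^2$, and the sum converges. Our main result shows that this protection survives arbitrary motion satisfying (1). Logarithms written $\log$ have base two.

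**Theorem 1.** *There is $c_0=c_0(B,\kappa)$ with the following property. Let $0<\epsilon<1$ and $K\ge c_0/\epsilon$. If $V$ is $(B,\kappa)$-connected and contains a source, then from any initial counters, every ordinary node satisfies*
$$\Pr(\mathrm{cut\_belief}_v(k)=1)\le\epsilon\qquad\text{for all }k\ge c\,n^3\log^{21}(2n),$$
*where $c$ depends only on $B,\kappa,\epsilon,K$.*

The same algorithm detects cuts, at a speed that depends only on the separated group.

**Theorem 2.** *Let $U$ be a separated set of $m$ nodes, with any initial counters, and let $0<\epsilon<1$.*

*(a) Whatever the motion inside $U$, almost surely all its nodes hold belief $1$ from some time on. With probability at least $1-\epsilon$, at most $c\,m^4\log^{20}(2m)$ pairs $(v,k)$ with $v\in U$ have belief $0$. Here $c=c(\epsilon,K)$.*

*(b) If $U$ is $(B,\kappa)$-connected, then with probability at least $1-\epsilon$ all its nodes hold belief $1$ at all times $k\ge c\,m^3\log^{22}(2m)$. Here $c=c(B,\kappa,\epsilon,K)$.*

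Well-connected networks need no capacitors. By *plain FSD* we mean the algorithm with $\beta_v=0$ and no counter $Y_v$. Its ordinary nodes are identical automata with $K+1$ states.

**Theorem 3.** *Let $d>2$. Suppose that $V$ contains a source and satisfies (1) with $\kappa\min(|A|,n-|A|)^{1-1/d}$ on the right. If $K\ge c_0(B,\kappa,d)/\epsilon$, then from any initial counters, plain FSD has false alarm probability at most $\epsilon$ at each ordinary node and each time $k\ge cn$, where $c=c(B,\kappa,d,\epsilon,K)$. In any separated set of $m$ nodes running plain FSD, the expected number of pairs $(v,k)$ with belief $0$ is at most $K^3m^2/2$.*

This covers bounded-degree expanders, and cubic three-dimensional grids whose nodes are permuted arbitrarily in each round. In general networks, no choice of rates substantially improves on Theorem 1.

**Theorem 4.** *Consider the static path $0,1,\dots,n$ with weights $1/2$ and source $0$. Let the rates $\alpha_v\in(0,1]$ and $\beta_v\in[0,1]$ have any joint law, possibly depending on $n$. Start with all counters zero. Suppose that every ordinary node has false alarm probability at most $1/10$ at every time $k\ge T$. Then, for some $c=c(K)>0$,*
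$$T\ge cn^3\qquad\text{and}\qquad \Pr\Big(\sum_v(1+C_v)\ge cn^2\Big)\ge\tfrac12 .$$

In particular, identical rates that do not depend on $n$ fail on long paths.

**Remark 1.** Some false alarms are unavoidable, as is also observed in [6]. If the delay depends only on the size of the separated group, an isolated node must be likely to raise an alarm within a fixed time. With bounded degrees and independent link failures, a node is isolated for that long with probability bounded away from zero.

**Remark 2.** Theorem 2 of [1] gives positive limiting means when the transition matrix of the graph chain is entrywise positive. Ergodicity alone is not enough for DSSD. Take three nodes with source $1$, and the three edge sets $\emptyset$, $\{12\}$ and $\{23\}$. From $\emptyset$ move to a uniformly chosen edge set, and from the other two return to $\emptyset$. The chain is ergodic and its union graph is connected. However, each empty round erases the state of node $2$, so node $3$ remains at zero. Theorem 1 applies to the stationary version of this chain.

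### 3.1. Proof of Theorem 1

Each ordinary node has two *sites*, $v$ and $v'$, with weights $\pi(v)=1$ and $\pi(v')=C_v$. A site of weight zero is omitted. A function on the sites is written $F=(f,g)$, where $f(v)=F(v)$ and $g(v)=F(v')$, and $f$ is extended by zero to the sources. The inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|$ are those of $\ell^2(\pi)$. Put
$$\Pi=\sum_v(1+C_v),\qquad \tau=n\Pi+\max_v\alpha_v^{-1},\qquad N(F)=\sum_v\big(f(v)^2+\beta_vC_v\,g(v)^2\big).$$

Let $\mathcal L_k$ be the self-adjoint operator with quadratic form
$$\mathcal E_k(F)=\sum_{\{u,v\}}w_{uv}(k)(f(u)-f(v))^2+\sum_v\beta_v(f(v)-g(v))^2 .$$
Since $\mathcal E_k(F)\le4\|F\|^2$, we have $0\le h\mathcal L_k\le I$. Let $Z(k)=(x(k)-\frac12,\ y(k)-\frac12)$. The notation $\lesssim$ hides constants that depend only on $B$ and $\kappa$.

**Proposition 1.** *Given the rates, the weights and the states up to time $k$, the variable $\langle F,Z(k+1)\rangle$ has mean $\langle(I-h\mathcal L_k)F,Z(k)\rangle$, and*
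$$\frac1{2K^3}\sum_v f(v)^2\,\mathbf 1\{0<X_v(k)<K\}\ \le\ \mathrm{Var}\,\langle F,Z(k+1)\rangle\ \le\ \frac{2N(F)}{K^2}.\tag{4}$$

*Proof.* The mean is given by (3). The bits subtracted in step 2 are independent of all other choices, and $x_v(1-x_v)\ge1/(2K)$ when $0<X_v<K$. This gives the lower bound.

Given the broadcast bits, all counter increments are independent. Their variances are at most $1/2$ for $X_v$ and $\alpha_v/2$ for $Y_v$. The conditional variance is therefore at most $N(F)/(2K^2)$. The conditional mean is affine in the independent bits $\xi_u$, and the coefficient of $\xi_u$ is at most
$$K^{-1}\Big(\tfrac12\sum_v w_{uv}(k)|f(v)|+|f(u)|+\tfrac12\beta_u|g(u)|\Big)$$
in absolute value. By Cauchy–Schwarz and $\beta_u\le C_u$, the variance of the conditional mean is at most $N(F)/K^2$. ∎

Fix a time $T$ and an ordinary node $v_0$. Let $F_0$ be the indicator of the site $v_0$, and define
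$$F_{s+1}=(I-h\mathcal L_{T-s-1})F_s,\qquad F_s=(f_s,g_s),\qquad\Phi_s=\|F_s\|^2 .$$
To define this for all $s$, give every pair weight $1/(n-1)$ in the negative rounds. Such a round gives each cut weight at least $\min(|A|,n-|A|)/2$. Hence (1), and its stronger form in Theorem 3, extend to every integer $k$.

The vector $\pi F_s$ is the law at step $s$ of a walk that runs backward in time. The walk moves from $v$ to $u$ with probability $hw_{uv}$, from $v$ to $v'$ with probability $h\beta_v$, and from $v'$ to $v$ with probability $h\alpha_v$. It is killed at the sources. Let $\mu_s=\langle F_s,1\rangle\le1$ be its survival probability.

By Proposition 1, $\langle F_{T-k},Z(k)\rangle$ is a martingale for $0\le k\le T$. Its initial absolute value is at most $\mu_T/2$, and its final value is $x_{v_0}(T)-\frac12$. A false alarm means that the final value is $\pm\frac12$. Therefore
$$\Pr(\mathrm{cut\_belief}_{v_0}(T)=1)\ \le\ \mathrm E\mu_T^2+\frac{16}K\,h\sum_{s\ge0}\mathrm E N(F_s).\tag{5}$$
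Our main task is to bound $h\sum_s\mathrm EN(F_s)$ independently of $n$, $T$ and $K$.

Let $\mathcal F_s$ be generated by the matrices $W(k)$ with $k\ge T-s$. Then $F_s$ is determined by $\mathcal F_s$ and the levels $\ell$. Put $\bar w^s_{uv}=\mathrm E[\sum_{i=1}^Bw_{uv}(T-s-i)\mid\mathcal F_s]$ and
$$D_s=\sum_{\{u,v\}}\bar w^s_{uv}(f_s(u)-f_s(v))^2+\sum_v\beta_v(f_s(v)-g_s(v))^2 .$$

**Proposition 2.** *The sequence $\Phi_s$ is nonincreasing, and $hD_s\le4B^2\,\mathrm E[\Phi_s-\Phi_{s+B}\mid\mathcal F_s,\ell]$.*

*Proof.* Write $\delta_r=h\mathcal E_{T-r-1}(F_r)$. From $0\le h\mathcal L_k\le I$ we get
$$\|F_{r+1}-F_r\|^2\le\delta_r\le\Phi_r-\Phi_{r+1}.$$
For $s\le r<s+B$ it follows that
$$h\mathcal E_{T-r-1}(F_s)\le2\delta_r+2\|F_r-F_s\|^2\le2\delta_r+2B(\Phi_s-\Phi_{s+B}).$$
Sum over $r$ and take conditional expectations. ∎

Next we compare the network at each step with a path chosen without looking at the levels. Merge all sources into one vertex $u_0$. If there is no source, let $u_0$ be any fixed node.

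**Proposition 3.** *If $V$ is $(B,\kappa)$-connected, there is a random ordering $u_0,u_1,\dots$ of the vertices, depending only on $\bar w^s$ and auxiliary randomness, such that for every $f$ vanishing at the sources,*
$$\mathrm E_{\rm order}\sum_{i\ge1}(f(u_i)-f(u_{i-1}))^2\le\frac{12}\kappa\sum_{\{u,v\}}\bar w^s_{uv}(f(u)-f(v))^2 .$$

*Proof.* By the theorem of Nash-Williams and Tutte [14, 15], a multigraph in which every cut has at least $2r$ edges contains $r$ edge-disjoint spanning trees. Replace each pair $e$ by $\lceil M\bar w^s_e\rceil$ parallel edges, take $r=\lfloor M\kappa/2\rfloor$, and choose one of the trees uniformly. Letting $M\to\infty$ along a subsequence gives a random spanning tree that contains $e$ with probability at most $2\bar w^s_e/\kappa$.

We order its vertices following Sekanina [16]. Traverse the tree depth first from $u_0$. List vertices of even depth at their first visit and those of odd depth at their last. An unlisted visit at odd depth is immediately followed by a listed visit, so consecutive listed visits are at most three steps apart. Each edge is traversed twice. By Cauchy–Schwarz, the sum along the ordering is at most six times the corresponding sum over tree edges. ∎

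In particular, $\max_v(f_s(v)-f_s(u_0))^2\lesssim nD_s$. Also $\sum_vC_v(f_s(v)-g_s(v))^2\le D_s\max_v\alpha_v^{-1}$. Together these give
$$\|F_s-f_s(u_0)\|^2\lesssim\tau D_s.\tag{6}$$

**Proposition 4.** *For $0<\eta<1$ there is $c=c(\eta)$ such that, for any $m$ ordinary nodes and $\lambda=\log(2m)$, with probability at least $1-\eta$,*
$$\sum_v(1+C_v)\le cm^2\lambda^{10},\qquad \max_v\alpha_v^{-1}\le cm^3\lambda^{20},\qquad\max_vC_v\ge m^2\lambda^{10}/c .$$

*Proof.* Let $J=\lceil\log(3m/\eta)\rceil$. Some level exceeds $J$ with probability at most $\eta/3$. Moreover,
$$\mathrm E\sum_v(1+C_v)\mathbf 1\{\ell_v\le J\}\le4m2^JJ^{10},$$
and Markov's inequality applies. Finally, all levels are at most $j$ with probability at most $\exp(-m2^{-j})$. So with probability at least $1-\eta/3$, the largest level is at least $\max(1,\log m-O_\eta(1))$. ∎

Divide the steps into scales,
$$I_0=\{s:hs<t_1\},\qquad I_j=\{s:t_j\le hs<t_{j+1}\}\quad(j\ge1).$$
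Here $t_1=8$ and $t_{j+1}\lesssim t_j$. The next lemma shows that at scale $j$ the walk is unlikely to be in a region that lacks capacitors of level $j$.

**Lemma 1.** *For $j\ge1$ and $s\in I_j$, put $e_s=L_j^2/t_j^2+L_j\,\mathrm ED_s$. Then*
$$\mathrm E\|f_s\|_\infty^2\lesssim e_s,\qquad \mathrm E\sum_v\min(2^{\ell_v},2^j)f_s(v)^2\lesssim jL_j\,e_s .$$

*Proof.* Write $L=L_j$. Cut the sequence $u_1,u_2,\dots$ of Proposition 3 into an initial block of fewer than $L$ nodes, followed by full blocks of $L$ nodes. Call a block $Q$ *good* if both of the following hold.

- $\sum_{v\in Q}\min(2^{\ell_v},2^j)\le4jL$.
- $Q$ is the initial block, or it has at least $j^5/2$ nodes of level $j$.

We have $\mathrm E\min(2^{\ell_v},2^j)=j+1$, and a full block has $j^5$ nodes of level $j$ on average. By Chernoff bounds, a block is bad with probability at most $q_j=2e^{-j^5/8}$.

*Bad blocks.* Let $\mu(Q)=\sum_{v\in Q}(f_s(v)+C_vg_s(v))$. Condition on $\mathcal F_s$ and the ordering, which leaves the levels independent with their original law. Run the walk for $s$ steps, and reveal the levels of a block when the walk first enters it. Each transition depends on the levels only through the current node. Hence each newly entered block is bad with conditional probability at most $q_j$. The walk changes node with probability at most $h$ per step, so it enters at most $1+hs$ blocks in expectation. Thus
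$$\mathrm E\sum_{Q\text{ bad}}\mu(Q)\le(1+t_{j+1})q_j\lesssim L^2/t_j^2.\tag{7}$$

*Good blocks.* Put
$$P_Q=\sum_{u_i\in Q}(f_s(u_i)-f_s(u_{i-1}))^2,\qquad R_Q=\sum_{u\in Q}\beta_u(f_s(u)-g_s(u))^2 .$$
In the initial block, $\max_Qf_s^2\le LP_Q$, because $f_s(u_0)=0$. For $v$ in a good full block, average the identity
$$f_s(v)=g_s(u)+(f_s(u)-g_s(u))+(f_s(v)-f_s(u))$$
over its nodes $u$ of level $j$. These nodes have total capacitance at least $t_j/(2L)$, and their conductances $\beta_u$ sum to at least $1/(2L)$. Consequently
$$\max_Qf_s\le\frac{2L}{t_j}\mu(Q)+\sqrt{2LR_Q}+\sqrt{LP_Q}.$$
Since $\sum_Q\mu(Q)^2\le1$, Proposition 3 gives $\mathrm E\sum_{Q\text{ good}}\max_Qf_s^2\lesssim e_s$.

Both claims now follow from this bound, the first condition for goodness, (7), and $f_s^2\le f_s$. ∎

**Lemma 2.** $\ h\sum_{s\ge0}\mathrm EN(F_s)\lesssim1$.

*Proof.* We first bound the energy at each scale. Put
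$$\psi_j=\mathrm E\Phi_{t_j/h},\qquad\gamma_j=h\sum_{hs<t_j}\mathrm E\|f_s\|_\infty .$$
Summing Proposition 2 over $I_j$ gives
$$h\sum_{s\in I_j}e_s\lesssim L_j^2/t_j+L_j\psi_j.\tag{8}$$
By Cauchy–Schwarz and Lemma 1,
$$\gamma_{j+1}-\gamma_j\lesssim L_j+\sqrt{L_jt_j\psi_j}.\tag{9}$$

With $p=h\alpha_v$, the recursion at the site $v'$ has the solution
$$g_s(v)=\sum_{r<s}p(1-p)^{s-1-r}f_r(v).\tag{10}$$
Now $p(1-p)^a\le\min(h,1/(a+1))$ for every node, and these upper bounds sum to at most $1+\ln t_j$ over $0\le a<t_j/h$. Also $\Phi_s\le\|f_s\|_\infty+\|g_s\|_\infty$, because $\mu_s\le1$. As $\Phi_s$ is nonincreasing,
$$t_j\psi_j\le h\sum_{hs<t_j}\mathrm E\Phi_s\le(2+\ln t_j)\gamma_j\lesssim j\gamma_j.\tag{11}$$

Substituting (11) in (9) gives $\sqrt{\gamma_{j+1}}\le\sqrt{\gamma_j}+c\sqrt{jL_j}$, with $c=c(B,\kappa)$. Since $\gamma_1\le8$ and $L_{j+1}\ge2L_j$, we obtain $\gamma_j\lesssim jL_j$. Then (11) gives $\psi_j\lesssim j^2L_j/t_j$. By (8) and Lemma 1,
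$$h\sum_{s\in I_j}\mathrm E\sum_v\min(2^{\ell_v},2^j)f_s(v)^2\lesssim\frac{j^3L_j^3}{t_j}=\frac1{j^2}.\tag{12}$$
For $j=0$ the left side is at most $8$. This bounds the terms $f_s(v)^2$ in $N(F_s)$.

It remains to bound the terms $2^{\ell_v}g_s(v)^2$. Fix $v$ and omit it from the notation. Squaring (10) and summing over $s$ gives
$$\sum_sg_s^2\le\sum_{r,r'}p(1-p)^{|r-r'|}f_rf_{r'}\le\sum_rf_r^2\sqrt{r+1}\;S(r+1),$$
where $S(a)=\sum_{b\ge1}p(1-p)^{|a-b|}b^{-1/2}$. The second inequality is the weighted arithmetic–geometric mean inequality.

The kernel $p(1-p)^{|a-b|}$ has sum at most $2$ and is bounded by $\min(p,1/|a-b|)$. Splitting the sum at $b=1/p$ gives $S(a)\lesssim\sqrt p$. Splitting it at $b=a/2$ gives $S(a)\lesssim a^{-1/2}$. Hence
$$\sum_sg_s^2\lesssim\sum_rf_r^2\min\big(1,\sqrt{p(r+1)}\big).$$
If $r\in I_j$ and $\ell_v>j$, then $p(r+1)\le t_{j+1}/t_{\ell_v}\le8^{j+1-\ell_v}$. So for every level and every $r\in I_j$,
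$$2^{\ell_v}\min\big(1,\sqrt{p(r+1)}\big)\le2\min(2^{\ell_v},2^j).$$
The remaining terms are therefore also bounded by a constant times the sum of (12) over $j$. ∎

*Proof of Theorem 1.* By Lemma 2, the second term in (5) is at most $\epsilon/3$ when $K\ge c_0/\epsilon$. Since $f_s(u_0)=0$, inequality (6) and Proposition 2 give
$$\mathrm E[\Phi_s\mid\ell]\le\exp(-c_1h\lfloor s/B\rfloor/\tau),\qquad c_1=c_1(B,\kappa)>0.\tag{13}$$
Also $\mu_T^2\le\min(1,\Pi\Phi_T)$. By Proposition 4, outside an event of probability $\epsilon/3$ we have $\Pi=O_\epsilon(n^2\log^{10}(2n))$ and $\tau=O_\epsilon(n^3\log^{20}(2n))$. Thus $\mathrm E\mu_T^2\le2\epsilon/3$ for $T\ge cn^3\log^{21}(2n)$. ∎

### 3.2. Proof of Theorem 2

We apply the notation above to the network $U$, so that $n=m$ and there is no source.

*(a)* Here $\mathcal L_k1=0$. Given the levels and weights, the total charge $\sum_v(x_v+C_vy_v)$ is therefore a martingale with values in $[0,\Pi]$. Its conditional variances have expected sum at most $\Pi^2/4$. By (4),
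$$\mathrm E\Big[\sum_{k\ge0}\sum_v\mathbf 1\{0<X_v(k)<K\}\ \Big|\ \ell\Big]\le K^3\Pi^2/2.\tag{14}$$
So the number of wrong beliefs is almost surely finite. Proposition 4 and Markov's inequality give the stated bound.

*(b)* Represent each counter by an urn of $K$ balls marked $0$ or $1$. Each Bernoulli bit is the mark of a uniformly drawn ball, and an update overwrites a uniformly chosen ball with a copy of a drawn one. Following copies backward gives every ball an ancestral line. The urns visited by a line form the walk of Section 3.1.

Two lines move independently between urns until they occupy the same urn. At that step one of them has just arrived at a uniformly drawn ball, so they merge with probability at least $1/K$. Two distinct lines in one urn move to different urns with probability at least $h\min_v\alpha_v\ge h/\tau$ per step.

Fix the levels. Start the walk at any site $z$, so that $F_0=\mathbf 1_z/\pi(z)$ and $\Phi_0\le1$. Its mass is conserved, and hence
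$$\Phi_s-1/\Pi=\|F_s-1/\Pi\|^2=\min_{a\in\mathbb R}\|F_s-a\|^2 .$$
By (6) and Proposition 2, this quantity obeys the bound (13). Its expectation is at most $1/(16\Pi^2)$ at some step $s_0\lesssim(\tau/h)\log(4\Pi)$.

Let $z^*$ be the site of the largest capacitor, of size $C_{\max}$. With probability at least $3/4$ over the weights, $F_{s_0}(z^*)\ge1/(2\Pi)$. Two conditionally independent walks are therefore both at $z^*$ at step $s_0$ with probability at least $C_{\max}^2/(8\Pi^2)$. So two lines in different urns merge within $s_0$ steps with probability at least
$$p_0=\frac{C_{\max}^2}{8K\Pi^2}.$$

By (1), this estimate holds conditionally on all later weights and coins. We may thus repeat the attempt, first waiting for the lines to occupy different urns when necessary. From any pair of balls, the conditional expected merging time is at most $\Theta=\lceil(s_0+\tau/h)/p_0\rceil$. The probability of no merger in $2r\Theta$ steps is then at most $2^{-r}$.

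Take $r=\lceil\log(4Km/\epsilon)\rceil$. With probability at least $1-\epsilon/2$, all $2Km$ balls at time $2r\Theta$ have a common ancestor. All counters then equal $0$ or all equal $K$, and they never change again. On the event of Proposition 4 with $\eta=\epsilon/2$, the probability $p_0$ is bounded below independently of $m$, and $2r\Theta=O(m^3\log^{22}(2m))$. ∎

### 3.3. Proof of Theorem 3

For plain FSD we have $\pi\equiv1$ and $N(F_s)=\Phi_s$. The last claim of the theorem is (14) with $\Pi=m$. For the first claim we use the classical passage from isoperimetry to a Nash inequality [17, 18]. Constants may now depend on $d$.

Write $D(\phi)=\sum_{\{u,v\}}\bar w^s_{uv}(\phi(u)-\phi(v))^2$. Let $\phi\ge0$ be supported on at most $n/2$ nodes. Integrating the cut condition over the level sets of $\phi$ gives
$$\kappa\|\phi\|_{d/(d-1)}\le\sum_{\{u,v\}}\bar w^s_{uv}|\phi(u)-\phi(v)| .$$
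Apply this to $\phi^{2(d-1)/(d-2)}$. Since the rows of $\bar w^s$ sum to at most $B$, Cauchy–Schwarz yields
$$\|\phi\|_{2d/(d-2)}^2\lesssim D(\phi).\tag{15}$$

We use (15) twice. First apply it to the positive and negative parts of $f_s$ minus a median. As $f_s$ vanishes at a source, this gives $\|f_s\|_\infty^2\lesssim D_s$, and so $\Phi_s\lesssim nD_s$. Next, for $0<R\le n/2$, the function $\phi=(f_s-1/R)_+$ is supported on at most $R$ nodes. Hölder's inequality gives
$$\Phi_s\le\|\phi\|_2^2+2/R\le cR^{2/d}D_s+2/R .$$

Let $\varphi_s=\mathrm E\Phi_s$, and choose $R=4/\varphi_s$ when $\varphi_s\ge8/n$. By Proposition 2,
$$h\varphi_s\lesssim(\varphi_s-\varphi_{s+B})\times\begin{cases}\varphi_s^{-2/d},&\varphi_s\ge8/n,\\ n,&\varphi_s<8/n.\end{cases}$$
Summing along each residue class modulo $B$ gives
$$h\sum_s\varphi_s\lesssim\int_0^1x^{-2/d}\,dx+8\lesssim1 .$$
Since $\varphi_s$ is nonincreasing, $\mathrm E\mu_T^2\le n\varphi_T\lesssim n/(hT)$. The claim follows from (5). ∎

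### 3.4. Proof of Theorem 4

For fixed rates the counters form a finite Markov chain. Hence the conditional probability that $0<X_v(k)<K$ has a Cesàro limit $\rho_v$ as $k\to\infty$. Call $v$ *reliable* if $\rho_v\ge1/2$. By hypothesis $\mathrm E(1-\rho_v)\le1/10$. Two applications of Markov's inequality show that, with probability at least $3/5$, at least $n/2$ nodes are reliable.

Fix such rates and start the walk at node $n$. Its law does not depend on the terminal time, because the graph is static. We claim that for every integer $t$,
$$1-\mu_t\ge1/K\quad\Longrightarrow\quad t\ge n^3/(2^{14}K^7).\tag{16}$$

For $k\ge t$, the martingale of Section 3.1 and the lower bound in (4) give
$$\frac14\ge\mathrm{Var}\,x_n(k)\ge\frac1{2K^3}\sum_{s<t}\sum_vf_s(v)^2\Pr(0<X_v(k-s-1)<K).$$
Averaging over $k$, we obtain
$$\sum_{s<t}\ \sum_{v\text{ reliable}}f_s(v)^2\le K^3.\tag{17}$$

The successive nodes visited by the walk form a simple random walk, reflected at $n$ and killed at $0$. For $v\ge n/4$, its number of visits to $v$ is geometric with success probability at most $2/n$. That number is at most $n/(8K)$ with probability at most $1/(4K)$. At least $n/4$ reliable nodes satisfy $v\ge n/4$. So with probability at least $1-1/(2K)$, at least half of them are visited more than $n/(8K)$ times.

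If the walk is killed by step $t$ with probability at least $1/K$, it follows that
$$\sum_{s<t}\ \sum_{v\text{ reliable}}f_s(v)\ge\frac1{2K}\cdot\frac n8\cdot\frac n{8K}.$$
This sum has at most $nt$ terms. Cauchy–Schwarz and (17) now prove (16).

Starting from zero counters, $\mathrm E[x_n(T)\mid\alpha,\beta]=(1-\mu_T)/2$. So node $n$ has belief $0$ at time $T$ with conditional probability at most $K(1-\mu_T)/2$. By hypothesis, this conditional probability is at least $1/2$ on a set of rates of probability at least $4/5$. That set meets the set of probability $3/5$ above. For rates in both sets, (16) applies with $t=T$, which proves the first bound.

For the second bound, each node is visited at most $2n$ times in expectation. Each visit spends at most $4K$ steps at the site $v$ in expectation, and each such step leads to $C_v$ steps at $v'$ in expectation. The mean lifetime of the walk is therefore at most $8Kn\Pi$. By Markov's inequality, (16) applies with $t=\lceil16Kn\Pi\rceil$. This gives $\Pi\ge cn^2$ whenever at least $n/2$ nodes are reliable. ∎

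## 4. Conclusions

With symmetric links and motion that is independent of the nodes' coins and connected on average, separation can be detected using one-bit broadcasts and counters of fixed range. The false alarm bound holds at every distance from the source. The detection bounds depend on the size of the separated group and not on the size of the network. Both properties come from replacing the ground of the electrical model by random capacitors.

The constants and logarithmic powers have not been optimized, and we make no claim about performance in small networks. Theorem 4 concerns only the FSD family and only the time to recognize connection. We do not know whether another protocol can be faster with the same resources, or whether identical finite automata can achieve polynomial delay in all $(B,\kappa)$-connected networks.
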